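# Which Performance Measures Share the Fast Rates of the F-Score?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chzhen showed that the binary F-score can be learned at the rate $n^{-(1+\alpha)\rho}$, $\rho=\beta/(2\beta+d)$, of ordinary nonparametric classification, by post-processing a regression estimator without labels. We determine which measures of the confusion matrix share these properties, for any fixed number of classes. We work under Hölder, strong density and margin assumptions with $0<\alpha\le d/\beta$. As in Chzhen's work, the margin assumption allows exact ties. The optimal confusion matrix ranges over a compact set satisfying a non-degeneracy condition. For real-analytic measures and $(1+\alpha)\rho>1/2$, the rate above is attainable if and only if the level sets of the measure, at fixed class priors, are hyperplanes. For $\alpha>1$, the same condition is necessary and sufficient for label-free post-processing to turn every $\varepsilon$-accurate estimator into a classifier with excess score $O(\varepsilon^{1+\alpha})$. We also find exact rates for measures that fail the condition. For the G-mean, the H-mean and the two-class macro F-score the minimax rate is $(\log n/n)^{(1+\alpha)\rho}+n^{-2/3}$. For the macro F-score with three or more classes, in models that contain balanced high-scoring problems, $n^{-2/3}$ becomes $n^{-1/2}$.

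Keywords: F-score, confusion matrix, minimax rate, margin assumption, post-processing

## 1. THE PROBLEM

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\{1,\dots,K\}$, $K\ge2$, and let $\eta(x)=(\mathbb P(Y=k\mid X=x))_k$ be the posterior. A classifier $g$ maps $x$ to a probability vector on the $K$ possible predictions, which we call actions. Its confusion matrix is
$$C(g)=\mathbb E[\eta(X)g(X)^\top].$$
The row sums of $C(g)$ are the class priors $\pi$. A performance measure is a function $\Psi$ of this matrix, and the excess score of $g$ is
$$\mathcal E(g)=\sup_{g'}\Psi(C(g'))-\Psi(C(g)).$$

Suppose that $\eta$ is $\beta$-Hölder and that the margin exponent is $\alpha$. Put
$$\rho=\frac{\beta}{2\beta+d},\qquad \delta_n=\Big(\frac{\log n}{n}\Big)^{\rho}.$$
For accuracy and $\alpha\beta\le d$, the minimax rate is $n^{-(1+\alpha)\rho}$ [1]. Chzhen [2] proved that the binary F-score has the same rate, although its optimal threshold is unknown. He also proved that this threshold can be fitted from unlabeled data alone. We ask which measures have these two properties, and what the rates are for those that do not.

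**Related works and contributions.** Consistency of plug-in rules for general measures was established in [7, 9], and in [8] for several classes. Yan et al. [13] obtained margin-dependent upper bounds for a class of binary measures that includes the F-score and the G-mean, assuming that $\eta(X)$ has a bounded density. Their exponent involves $\min(\alpha,1)$, and [2] replaced it by $\alpha$ for the F-score while also allowing atoms. Della Vecchia [5] extended the label-free upper bounds to binary linear-fractional measures. Singh and Khim [11] gave general upper bounds and showed that optimal rules may have to split an atom of $\eta(X)$. An $n^{-1/2}$ barrier of a different origin, which unlabeled data remove, appears in [3].

Our first result, Theorem 9, is a converse to [2]. Call a measure *flat* if its level sets at fixed priors are hyperplanes. Among real-analytic measures, the flat ones are the only ones with the rate $n^{-(1+\alpha)\rho}$ when $(1+\alpha)\rho>1/2$. When $\alpha>1$, they are also the only ones for which label-free post-processing of an $\varepsilon$-accurate estimator guarantees excess $O(\varepsilon^{1+\alpha})$.

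Our second result, Theorem 10, gives the following rates, with bounds that match up to constants.

| Measure | Minimax excess | Label-free excess |
|---|---|---|
| Flat (e.g. F-score) | $n^{-(1+\alpha)\rho}$ | $\varepsilon^{1+\alpha}$ |
| G-mean, H-mean, two-class macro F-score | $\delta_n^{1+\alpha}+n^{-2/3}$ | $\varepsilon^{1+\min(\alpha,1)}$ |
| Macro F-score, $K\ge3$ | $\delta_n^{1+\alpha}+n^{-1/2}$ | $\varepsilon$ |
| Positively curved in all directions, $K\ge3$ | $\delta_n^{1+\alpha}+n^{-1/2}+n^{-2\rho}$ | $\varepsilon$ |

Both theorems assume $0<\alpha\le d/\beta$. They also assume that the optimal confusion matrix ranges over a compact set on which $\Psi$ is smooth, and that this set has a *regular* matrix (Definition 2) in its interior. For the third row this matrix is symmetric with score above $2/K$.

The margin assumption is that of [1, 2], which does not restrict the probability of an exact tie. The lower bounds $n^{-1/2}$ and $\varepsilon$ for the macro F-score use no ties. The other lower bounds do use them.

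We borrow the first-order description of optimal rules and the use of mixtures of cost-sensitive rules from [8], the peeling argument from [1], and the label-free scheme from [2]. Our candidate sets are related to the offsets used for flat parts in level set estimation [10]. In decision theory, flatness is known as betweenness [4].

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices, $e_a$ for basis vectors, and $G_a$ for column $a$ of a matrix $G$. The norm $\|\cdot\|_1$ is that of $L^1(\mathbb P_X)$. The positive constants $c,A$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\Psi$, $K$ and the parameters of the model. They do not depend on sample sizes, on $\varepsilon$, or on the distribution.

## 2. GEOMETRY OF A PERFORMANCE MEASURE

Let $\mathcal Z$ be the set of confusion matrices with positive row sums. Let $T$ be the space of matrices with zero row sums, and $\Pi$ the orthogonal projection onto $T$. Interiors and gradients are taken in the hyperplane of matrices whose entries sum to one.

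**Assumption 1.** *The measure $\Psi$ is bounded and continuous on $\mathcal Z$. On an open convex set $O$ it is (or extends to) a $C^2$ function with $\Pi\nabla\Psi\ne0$.*

For $C\in O$, define the tangent space of the level set and its curvature form by
$$T_C=\{H\in T:\langle\nabla\Psi(C),H\rangle=0\},\qquad \kappa_C(H)=-\nabla^2\Psi(C)[H,H],\quad H\in T_C .$$
Write $z(C)=(t,\pi)$ for the diagonal and the row sums of $C$.

**Definition 1.** *The measure is*

- *flat if $\kappa_C=0$ for all $C\in O$;*
- *fully curved if $\kappa_C$ is positive definite for all $C\in O$;*
- *recall-curved if $\Psi=\psi\circ z$ and, throughout $O$, all $\partial\psi/\partial t_a$ are positive and $\kappa_C(H)>0$ for every $H\in T_C$ with non-zero diagonal.*

Given a matrix $G$, the *score* of action $a$ at a posterior $\xi$ is $\langle\xi,G_a\rangle$. Differences of scores depend only on $\Pi G$.

**Definition 2.** *A matrix $C\in O$ with positive entries is regular if, with $G=\nabla\Psi(C)$:*

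- *(R1) $\langle C_a,G_a-G_b\rangle>0$ for all $a\neq b$;*
- *(R2) $\Psi(CM)<\Psi(C)$ for every row-stochastic matrix $M\ne I$;*
- *(R3) the vectors $G_a-G_K$, $a<K$, are linearly independent, and all scores are equal at some posterior with positive entries.*

Conditions (R1) and (R2) say that randomly relabeling the predictions hurts. Every optimal confusion matrix in $O$ satisfies their non-strict versions. For $K=2$, (R3) follows from (R1).

An *edge direction* at $C$ is a matrix $\xi(e_a-e_b)^\top$, where $\xi$ is a positive posterior at which exactly the two actions $a,b$ have maximal score. It belongs to $T_C$.

**Lemma 3.** *The regular matrices form an open set. At a regular $C$ the edge directions span $T_C$.*

*Proof.* Conditions (R1) and (R3) are open. By (R1), $\langle G,C-CM\rangle\gtrsim|M-I|$ uniformly near $C$. This gives (R2) for $M$ near $I$, and compactness gives it for the other $M$.

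By (R3), score differences are affine coordinates on the simplex. Hence the posteriors that give edge directions for a pair $a,b$ span $(G_a-G_b)^\perp$. If $G'$ is orthogonal to all edge directions, then $G'_a-G'_b=\lambda_{ab}(G_a-G_b)$. Summing around triangles and using independence shows that all $\lambda_{ab}$ equal one number $\lambda$. So $\Pi G'=\lambda\Pi G$, and $G'\perp T_C$. □

**Examples.** Take for $O$ all positive confusion matrices. The following measures are analytic there.

1. A ratio of two affine functions of $C$ with positive denominator, such as the F-score, is flat.
2. The G-mean and H-mean are the geometric and harmonic means of the recalls $t_a/\pi_a$. They are recall-curved, since $\log\Psi$ and $-1/\Psi$ respectively have negative definite Hessians in $t$.
3. The measure $-\sum_{k,a}(C_{ka}/\pi_k-\mathbb 1\{k=a\})^2$ is fully curved.
4. The macro F-score is $K^{-1}\sum_aF_a$, where $F_a=2C_{aa}/d_a$ and $d_a$ is the sum of row $a$ plus the sum of column $a$.

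In the last example, a direction $H=\xi(e_a-e_b)^\top$ with $\sum_k\xi_k=1$ is tangent when $(2\xi_a-F_a)/d_a=(2\xi_b-F_b)/d_b$. If $\lambda$ is this common value, differentiating twice gives
$$\kappa_C(H)=\frac{2\lambda}{K}\Big(\frac1{d_a}+\frac1{d_b}\Big).\tag{1}$$
For $K=2$ one such direction spans $T_C$, and $\lambda(d_1+d_2)=2-F_1-F_2>0$. So the two-class macro F-score is recall-curved.

Let $S_\tau$ have uniform priors and all off-diagonal entries equal to $\tau/K$. It is regular for small $\tau>0$ in examples 2–4 and for the binary F-score. In examples 2–4 the gradient at $S_\tau$ is a positive multiple of $I$ plus a constant matrix, which gives (R1) and (R3). In examples 2 and 3, (R2) follows from concavity at fixed priors. Both F-scores are smooth near $S_0$ and satisfy (R1) and (R2) there, so the openness argument of Lemma 3 applies.

**Lemma 4.** *Let $D\subset O$ be compact and convex. Let $C,C'\in D$ have the same row sums, and put $\ell=\langle\nabla\Psi(C),C-C'\rangle$.*

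*(a) If $\Psi$ is flat, then $\Psi(C)-\Psi(C')$ has the sign and the order of magnitude of $\ell$. Moreover, $\Pi\nabla\Psi(C')=\lambda\Pi\nabla\Psi(C)+O(|\ell|)$ for some $\lambda\asymp1$.*

*(b) If $\Psi$ is fully curved, then for large $\Lambda$ the function $\Phi=-e^{-\Lambda\Psi}$ is strongly concave on $D$ along $T$. If also $\ell\ge0$, then $\Psi(C)-\Psi(C')\gtrsim\ell+|C-C'|^2$. For recall-curved measures the same holds on $z(D)$, with $t$ in place of $C$.*

*Proof.* (a) Work at fixed row sums. Since $\kappa=0$, the unit normal is locally constant on each level set. Intersect the tangent hyperplane at $C$ with $O$. The points of this convex set that have the same value and unit normal as $C$ form an open and closed subset, hence the whole set.

Consequently, if the derivative of $\Psi$ along a segment vanishes somewhere, then $\Psi$ is constant on that segment. This proves the claim about signs. For small $|\ell|$, project $C'$ onto the tangent hyperplane at $C$. The distance is of order $|\ell|$, and Taylor's formula at the projection gives the other two claims. For $|\ell|$ bounded below they follow by compactness.

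(b) This is a classical argument. The Hessian of $\Phi$ is a positive multiple of $\nabla^2\Psi-\Lambda\nabla\Psi\otimes\nabla\Psi$. If no $\Lambda$ made it uniformly negative on $T$, compactness would give $C\in D$ and a unit $H\in T_C$ with $\kappa_C(H)\le0$. The inequality follows because increments of $\Phi$ and $\Psi$ are comparable. The proof for $\psi$ is identical. □

Suppose that $g^*$ is optimal and $C^*=C(g^*)\in O$. Put $G^*=\nabla\Psi(C^*)$ and define the *gaps*
$$\gamma_a(x)=\max_b\langle\eta(x),G^*_b\rangle-\langle\eta(x),G^*_a\rangle .$$
The attainable confusion matrices form a convex set, so $C^*$ maximizes $\langle G^*,\cdot\rangle$ over it. Thus $g^*$ uses only actions with zero gap, and
$$\ell(g):=\langle G^*,C^*-C(g)\rangle=\mathbb E\sum_ag_a(X)\gamma_a(X)\ge0 .$$
With Lemma 4(a), this is the counterpart for flat measures of the excess score identity in [2, Lemma 2].

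## 3. PROPOSED PROCEDURES

Fix a compact set $Q\subset O$ that contains $C^*$. Choose $r>0$ and compact convex sets $D\subset D'\subset O$, such that $D$ contains the $2r$-neighborhood of $Q$ and $D'$ contains the $r$-neighborhood of $D$. For a recall-curved measure, the constraint "$C\in D$" below means $z(C)\in z(D)$. If a step is infeasible, the output is arbitrary.

Let $\hat\eta,\tilde\eta$ be simplex-valued estimators of $\eta$. A *basic rule* has parameters $(G,\delta,G')$. At $x$ it keeps the actions for which $\langle\tilde\eta(x),G_a\rangle$ is within $\delta$ of its maximum. Among them it selects the first maximizer of $\langle\hat\eta(x),G'_a\rangle$. Let $\mathcal G$ be the set of finite mixtures of basic rules.

The decision regions of basic rules are Boolean combinations of at most $2K^2$ half-spaces in $(\tilde\eta,\hat\eta)$. Their VC dimension is therefore bounded in terms of $K$. For a fresh sample of size $N$ and a fixed $|f|\le1$, the VC and bounded differences inequalities give
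$$\mathbf P\Big(\sup_{g\in\mathcal G\cup\{g^*\},\,a}|(\mathbb P_N-\mathbb P)fg_a|>\frac{A+s}{\sqrt N}\Big)\le e^{-cs^2},\qquad s>0.\tag{2}$$

**Algorithm 1 (no labels).** Let $\mu$ be the empirical measure of $N$ unlabeled points, or $\mu=\mathbb P_X$ if $N=\infty$. Put $\hat C(g)=\int\hat\eta g^\top d\mu$, and let $\hat{\mathcal C}$ be the compact convex set of all such matrices.

1. Find a maximizer $\hat C$ of $\Psi$ on $\hat{\mathcal C}\cap D$.
2. Write $\nabla\Psi(\hat C)=\hat G+\nu$, with $\hat G$ and $\nu$ in the outer normal cones of $\hat{\mathcal C}$ and $D$ at $\hat C$.
3. Put $\hat\gamma_a=\max_b\langle\hat\eta,\hat G_b\rangle-\langle\hat\eta,\hat G_a\rangle$. Return a rule $\hat g$ with $\hat C(\hat g)=\hat C$ that uses only actions with $\hat\gamma_a\le1/N$. If $N<\infty$, take $\hat g\in\mathcal G$.

Step 2 is possible whenever $\hat{\mathcal C}$ meets the interior of $D$, by the sum rule for normal cones. If $N=\infty$, any rule that realizes $\hat C$ satisfies Step 3 almost everywhere. If $N<\infty$, then $\hat{\mathcal C}$ is a polytope, and $\hat C$ is a mixture of vertices of the face exposed by $\hat G$. Each such vertex is exposed by matrices arbitrarily close to $\hat G$. The corresponding mixture of basic rules with $G=0$ satisfies Step 3.

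**Algorithm 2 (hold-out).** Given a family of classifiers and a fresh labeled sample, return a member whose empirical confusion matrix maximizes $\Psi$ subject to lying in $D$.

### 3.1. General Analysis

The next result needs no smoothness or margin assumption. Let $e=\sup|\hat C(g)-C(g)|$, where the supremum is over $\mathcal G\cup\{g^*\}$ if $N<\infty$ and over all rules if $N=\infty$. Then $e$ is at most $\|\hat\eta-\eta\|_1$ plus a sampling term controlled by (2).

**Proposition 5.** *Let $C^*\in Q$ and let $e$ be below a small constant. The output of Algorithm 1 has the following properties.*

*(a) $\mathcal E(\hat g)\lesssim e$.*

*(b) If $\Psi$ is flat, then $\mathcal E(\hat g)\lesssim\ell(\hat g)$. For almost every $x$, each action used at $x$ has $\gamma_a(x)\lesssim|\hat\eta(x)-\eta(x)|+e+1/N$.*

*(c) Let $\Psi$ be recall-curved. Let $\delta\ge1/N$ and $\zeta=\mathbb P_X(|\hat\eta-\eta|>\delta)$, and suppose that $s=\delta+\zeta+e$ is small. Then $\mathcal E(\hat g)\lesssim\ell(\hat g)+s^2$, and $|\hat\gamma_a-\gamma_a|\lesssim s$ wherever $|\hat\eta-\eta|\le\delta$.*

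*Proof.* (a) The ball of radius $r$ around $\bar C=\hat C(g^*)$ lies in $D$. Since $\Psi$ is Lipschitz on $D'$,
$$0\le\Psi(\hat C)-\Psi(\bar C)\le-\mathcal E(\hat g)+Ae .\tag{3}$$

(b) The first claim is Lemma 4(a). The same lemma, applied to $\hat C$ and $\bar C$, gives with (3)
$$r|\nu|\le\langle\nu,\hat C-\bar C\rangle\le\langle\nabla\Psi(\hat C),\hat C-\bar C\rangle\lesssim e .$$
It also gives $\Pi\nabla\Psi(\bar C)=\lambda\Pi\nabla\Psi(\hat C)+O(e)$. Hence $\Pi G^*=\lambda\Pi\hat G+O(e)$ with $\lambda\asymp1$, and the bound on the gaps follows.

(c) Write $\hat z=(\hat t,\hat\pi)=z(\hat C)$, $z^*=(t^*,\pi)=z(C^*)$ and $\Delta=|\hat z-z^*|$. By (a) and Lemma 4(b), $\Delta\lesssim\sqrt e$. So the constraint is inactive and $\nu=0$. By Taylor's formula, both claims follow once we prove $\Delta\lesssim s$.

Let $\hat\theta$ and $\theta^*$ be the gradients of $\Phi$ in $t$ at $\hat z$ and $z^*$. The ratios $\lambda_a=\hat\theta_a/\theta^*_a$ are close to one. Sort them, and cut the list into blocks wherever two neighbors differ by more than $A_1\delta$, with $A_1$ large. Replace each ratio by the smallest one in its block, denoted $\tilde\lambda_a$. Put $\tilde\theta_a=\tilde\lambda_a\theta_a^*$, so that $|\tilde\theta-\hat\theta|\lesssim\delta$.

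Consider a point where $|\hat\eta-\eta|\le\delta$, an action $a$ used there by $\hat g$, and an action $b$ used there by $g^*$. Put $M=\theta^*_b\eta_b=\max_k\theta_k^*\eta_k\gtrsim1$ and $\gamma=M-\theta_a^*\eta_a\ge0$. Step 3 gives
$$0\le\lambda_a\gamma\le(\lambda_a-\lambda_b)M+A\delta .$$
For $A_1$ large this forces $\tilde\lambda_a\ge\tilde\lambda_b$. It also gives $\gamma\le2(\tilde\lambda_a-\tilde\lambda_b)M+O(\delta)$. Since $|\tilde\lambda_a-1|\le1/2$,
$$(\tilde\theta_a-\theta_a^*)\eta_a-(\tilde\theta_b-\theta^*_b)\eta_b=(\tilde\lambda_a-\tilde\lambda_b)M-(\tilde\lambda_a-1)\gamma\ge-A\delta|\tilde\theta-\theta^*| .$$
Average over $a\sim\hat g(X)$, $b\sim g^*(X)$ and $X$. The exceptional set contributes at least $-A\zeta|\tilde\theta-\theta^*|$. Replacing $\tilde\theta$ by $\hat\theta$, and the diagonal of $C(\hat g)$ by $\hat t$, we obtain
$$\langle\hat\theta-\theta^*,\hat t-t^*\rangle\ge-As(\Delta+s).$$
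Strong concavity and $|\hat\pi-\pi|\lesssim e$ bound the left side above by $-c\Delta^2+As(\Delta+s)$. Therefore $\Delta\lesssim s$. □

## 4. NONPARAMETRIC MINIMAX ANALYSIS

### 4.1. Minimax Setup

**Assumption 2.** *Each $\eta_k$ belongs to the Hölder class $\Sigma(\beta,L,\mathbb R^d)$ of [1].*

**Assumption 3.** *The law $\mathbb P_X$ has compact support, on which it has a density between $\mu_{\min}>0$ and $\mu_{\max}$. The support occupies at least a fraction $c_0$ of every ball of radius at most $r_0$ centered in it.*

**Assumption 4.** *Some optimal classifier has $C^*\in Q$, and its gaps satisfy*
$$\mathbb P_X(\exists a:\ 0<\gamma_a(X)\le\delta)\le A_0\delta^\alpha\qquad\text{for all }\delta>0 .$$

For the binary F-score, the non-zero gap is proportional to the distance from the posterior to the optimal threshold. Assumption 4 is then the margin assumption of [2], imposed at all scales.

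Let $\mathcal P$ be the class of distributions that satisfy Assumptions 2–4. We study two risks:
$$\mathcal R_n=\inf_{\hat g}\sup_{\mathbb P\in\mathcal P}\mathbf E\,\mathcal E(\hat g),\qquad 
\mathcal U(\varepsilon)=\inf_{\mathsf A}\ \sup_{\mathbb P\in\mathcal P,\ \sup_x|\hat\eta(x)-\eta(x)|\le\varepsilon}\mathbf E\,\mathcal E(\mathsf A(\hat\eta,\mathbb P_X)).$$
In the first, $\hat g$ is built from $n$ labeled observations. In the second, the post-processor $\mathsf A$ sees a black-box estimator and the whole marginal law, but no labels. All statements concern large $n$ and small $\varepsilon$.

Upper bounds hold for all values of the constants of the class. Lower bounds hold when the class is *wide enough*. This means that $\mu_{\min}\le1\le\mu_{\max}$ and that $c_0,r_0,1/A_0$ are small in terms of $\Psi,Q,\alpha,\beta,d,L$.

### 4.2. Lower Bound

**Theorem 6.** *Let $0<\alpha\le d/\beta$, let $C^\circ$ be a regular matrix in the interior of $Q$, and let $\mathcal P$ be wide enough. Write $\kappa=\kappa_{C^\circ}$.*

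*(a) If $\Psi$ is flat, then $\mathcal R_n\gtrsim n^{-(1+\alpha)\rho}$ and $\mathcal U(\varepsilon)\gtrsim\varepsilon^{1+\alpha}$.*

*(b) If $\kappa$ is positive on some edge direction, then $\mathcal R_n\gtrsim\delta_n^{1+\alpha}+n^{-2/3}$ and $\mathcal U(\varepsilon)\gtrsim\varepsilon^{1+\alpha}+\varepsilon^2$.*

*(c) Suppose that $\kappa$ is negative on some edge direction, or that it vanishes on all edge directions without being zero. Then $\mathcal R_n\gtrsim n^{-1/2}$ and $\mathcal U(\varepsilon)\gtrsim\varepsilon$.*

*(d) If $K\ge3$ and $\Psi$ is fully curved, then $\mathcal R_n\gtrsim n^{-2\rho}+n^{-1/2}$ and $\mathcal U(\varepsilon)\gtrsim\varepsilon$.*

*The bounds on $\mathcal R_n$ remain true if $\mathbb P_X$ is known.*

The proof is in Section 7. The logarithm in (b) comes from a few small bumps of $\eta$ hidden in a large region where two actions tie. Under a flat measure one can predict the same action on the whole region at no cost. Curvature penalizes this, so the bumps must be located.

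### 4.3. Upper Bound

**Theorem 7** (Audibert and Tsybakov [1, Theorem 3.2]). *Under Assumptions 2 and 3, for every small bandwidth $h$ there is an estimator $\hat\eta_h$ such that, for all $\delta>Ah^\beta$ and $\mathbb P_X$-almost every $x$,*
$$\mathbf P(|\hat\eta_h(x)-\eta(x)|\ge\delta)\le A\exp(-cnh^d\delta^2).$$

We have applied their result to each coordinate and projected onto the simplex.

**Theorem 8.** *Let $\alpha>0$ and let $\Psi$ satisfy Assumption 1.*

*(a) Always, $\mathcal R_n\lesssim\delta_n^{1+\alpha}+n^{-1/2}+n^{-2\rho}$ and $\mathcal U(\varepsilon)\lesssim\varepsilon$. The term $n^{-2\rho}$ can be dropped if $\Psi$ is affine when the row and column sums are fixed.*

*(b) If $\Psi$ is flat, then $\mathcal R_n\lesssim n^{-(1+\alpha)\rho}$ and $\mathcal U(\varepsilon)\lesssim\varepsilon^{1+\alpha}$.*

*(c) If $\Psi$ is recall-curved, then $\mathcal R_n\lesssim\delta_n^{1+\alpha}+n^{-2/3}$ and $\mathcal U(\varepsilon)\lesssim\varepsilon^{1+\alpha}+\varepsilon^2$.*

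*Proof.* A rule that uses only actions with gap $O(\varepsilon)$ has $\ell\lesssim\varepsilon^{1+\alpha}$. So all three bounds on $\mathcal U$ follow from Proposition 5 with $N=\infty$.

For $\mathcal R_n$, split the sample into three parts of size about $n/3$. On the first, build $\hat\eta$ with $h=n^{-1/(2\beta+d)}$ and $\tilde\eta$ with $h=(\log n/n)^{1/(2\beta+d)}$. Then $\mathbf E\|\hat\eta-\eta\|_1^p\lesssim n^{-p\rho}$ for each $p\ge1$. For a large constant $A_2$, call $x$ *bad* if $|\tilde\eta(x)-\eta(x)|>A_2\delta_n$. By Theorem 7 and Markov's inequality, the bad set has mass at most $1/n$, except with probability $O(1/n)$. Since $\Psi$ is bounded, in (a) and (c) we may discard events of probability $O(1/n)$.

Suppose that candidate sets $\mathcal A(x)\ne\emptyset$ have the following property: off the bad set, they contain all actions with zero gap and only actions with gap $O(\delta_n)$. Then
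$$\mathbb E\sum_{a\in\mathcal A(X)}\gamma_a(X)\lesssim b_n:=\delta_n^{1+\alpha}+1/n .\tag{4}$$
Moreover, changing $g^*$ on the bad set gives a rule $\bar g$ supported on $\mathcal A$.

*Part (a).* Let $\mathcal A(x)$ be the set kept by basic rules with $G=G^*$ and $\delta$ a large multiple of $\delta_n$. It has the property above. For each $G'$, the corresponding basic rule maximizes $\langle G',\mathbb E\hat\eta g^\top\rangle$ among rules supported on $\mathcal A$. By the separation theorem, some $g^\circ\in\mathcal G$ supported on $\mathcal A$ therefore satisfies $|\mathbb E\hat\eta(g^\circ-\bar g)^\top|\le1/n$. Hence
$$\ell(g^\circ)\lesssim b_n,\qquad |C(g^\circ)-C^*|\lesssim\|\hat\eta-\eta\|_1+1/n .$$
Taylor's formula gives $\mathcal E(g^\circ)\lesssim b_n+\|\hat\eta-\eta\|_1^2$.

The coordinates of $\hat\eta$ sum to one, so the column sums of $C(g^\circ)$ and $C^*$ differ by $O(1/n)$. In the affine case this gives $\mathcal E(g^\circ)\lesssim b_n$. Finally, run Algorithm 2 on $\mathcal G$. By (2), it loses $O(n^{-1/2})$ in expectation against $g^\circ$.

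*Part (b).* Run Algorithm 1 with $\hat\eta$ and the features of the second part. Proposition 5(b) and Assumption 4 give
$$\mathcal E(\hat g)\lesssim(e+1/n)^{1+\alpha}+\sum_a\mathbb E\big[\gamma_a\mathbb 1\{\gamma_a\le A|\hat\eta-\eta|\}\big].$$
This holds trivially when $e$ is not small. The first term has expectation $O(n^{-(1+\alpha)\rho})$. For the second, treat gaps up to $n^{-\rho}$ by Assumption 4, and split the rest into shells $2^{j-1}n^{-\rho}<\gamma_a\le2^jn^{-\rho}$. By Theorem 7, its expectation is at most $An^{-(1+\alpha)\rho}\sum_{j\ge0}2^{j(1+\alpha)}e^{-c4^j}$.

*Part (c).* Run Algorithm 1 with $\tilde\eta$ and the features of the second part. By (2) we may assume $e\lesssim\delta_n$. By Proposition 5(c), the sets $\mathcal A(x)=\{a:\hat\gamma_a(x)\le A_3\delta_n\}$ have the property above when $A_3$ is large.

They divide the space into at most $2^K$ regions $X_B=\{x:\mathcal A(x)=B\}$, of which we ignore the null ones. Let $g_p$ equal, on each $X_B$, a constant probability vector $p_B$ supported on $B$. Run Algorithm 2 on this family with the third part of the sample, and call the result $g_{\hat p}$.

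Put $\theta=\nabla_t\psi(z^*)$ and $M(x)=\max_a\theta_a\eta_a(x)$. Define
$$M_B=\int_{X_B}M\,d\mathbb P_X\asymp\mathbb P_X(X_B),\qquad y(p)=\sum_BM_Bp_B .$$
Write $t(p)$ for the diagonal of $C(g_p)$. Since $\theta_a\eta_a=M-\gamma_a$, inequality (4) gives $\theta_at_a(p)=y_a(p)+O(b_n)$. For $p^\circ_B=M_B^{-1}\int_{X_B}M\bar g\,d\mathbb P_X$ we have $y_a(p^\circ)=\theta_at^*_a+O(1/n)$. So every $p'$ with $y(p')=y(p^\circ)$ satisfies $|t(p')-t^*|\lesssim b_n$, and hence $\mathcal E(g_{p'})\lesssim b_n$.

We now use Hoffman's bound [6]: the distance from a point to a non-empty polyhedron is at most a constant times the violation of its constraints, and the constant depends only on the constraint matrix. In the variables $M_Bp_{B,a}$, the constraint matrix of the set of such $p'$ is one of finitely many, determined by $K$. With $\Delta=|t(\hat p)-t^*|$, we can thus choose $p'$ so that
$$\sum_BM_B|\hat p_B-p'_B|\lesssim\Delta+b_n .$$

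Let $\mathbb P'$ be the empirical law of the third part, and put
$$Z=\max_{B,a}\sqrt{n/M_B}\,\big|(\mathbb P'-\mathbb P)(X\in X_B,Y=a)\big| .$$
Conditionally on the first two parts, $\mathbf EZ^2\lesssim1$. Let $V(p)$ be the sampling error in $z(C(g_p))$. Then
$$|V(p)|\lesssim \frac Z{\sqrt n},\qquad|V(\hat p)-V(p')|\lesssim\frac Z{\sqrt n}\sum_B\sqrt{M_B}\,|\hat p_B-p'_B|\lesssim Z\sqrt{\frac{\Delta+b_n}n}.$$
By Chebyshev's inequality we may assume that $Z/\sqrt n$ is small, so $p'$ is feasible. Comparing the empirical scores of $\hat p$ and $p'$, and expanding $\psi$, gives
$$\mathcal E(g_{\hat p})\lesssim b_n+Z^2/n+Z\sqrt{(\Delta+b_n)/n}.$$
By Lemma 4(b), $\Delta^2\lesssim\mathcal E(g_{\hat p})$. Young's inequality now yields $\mathcal E(g_{\hat p})\lesssim b_n+Z^2/n+Z^{4/3}n^{-2/3}$, and we take expectations. □

## 5. CHARACTERIZATION AND EXACT RATES

In this section $\Psi$ satisfies Assumption 1, $0<\alpha\le d/\beta$, and the interior of $Q$ contains a regular matrix.

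**Theorem 9.** *Let $\Psi$ be real-analytic on $O$.*

1. *Suppose $(1+\alpha)\rho>1/2$. Then $\mathcal R_n=O(n^{-(1+\alpha)\rho})$ for all values of the constants of the class if and only if $\Psi$ is flat.*
2. *Suppose $\alpha>1$. Then $\mathcal U(\varepsilon)=O(\varepsilon^{1+\alpha})$ for all values of the constants of the class if and only if $\Psi$ is flat.*

*Without analyticity, flatness is still sufficient. Either bound, in its stated range of parameters, still forces $\kappa_C=0$ at every regular $C$ in the interior of $Q$.*

*Proof.* Sufficiency is Theorem 8(b). Suppose $\kappa_C\neq0$ at a regular interior point of $Q$. Then case (b) or case (c) of Theorem 6 applies, and each contradicts both bounds. By Lemma 3 the regular interior points form a non-empty open set. If $\Psi$ is analytic, so is the compression of $\nabla^2\Psi(C)$ to $T_C$. If it vanishes on an open set, it vanishes on all of $O$. □

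**Theorem 10.** *Let $\mathcal P$ be wide enough.*

1. *If $\Psi$ is flat, then $\mathcal R_n\asymp n^{-(1+\alpha)\rho}$ and $\mathcal U(\varepsilon)\asymp\varepsilon^{1+\alpha}$.*
2. *If $\Psi$ is recall-curved, then $\mathcal R_n\asymp\delta_n^{1+\alpha}+n^{-2/3}$ and $\mathcal U(\varepsilon)\asymp\varepsilon^{1+\min(\alpha,1)}$. This covers the G-mean, the H-mean and the two-class macro F-score.*
3. *Let $\Psi$ be the macro F-score with $K\ge3$, and let the interior of $Q$ contain a regular $S_\tau$ with $\Psi(S_\tau)>2/K$. Then $\mathcal R_n\asymp\delta_n^{1+\alpha}+n^{-1/2}$ and $\mathcal U(\varepsilon)\asymp\varepsilon$.*
4. *If $\Psi$ is fully curved and $K\ge3$, then $\mathcal R_n\asymp\delta_n^{1+\alpha}+n^{-1/2}+n^{-2\rho}$ and $\mathcal U(\varepsilon)\asymp\varepsilon$.*

*Proof.* Combine Theorems 6 and 8. Only item 3 needs comment. The macro F-score is linear when the row and column sums are fixed. At $S_\tau$, the posterior with $\xi_1=\xi_2=x\in(1/K,1/2)$ and equal remaining entries gives an edge direction. By (1), its curvature has the sign of $2x-\Psi(S_\tau)$. Both signs occur, so cases (b) and (c) of Theorem 6 both apply. □

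Even with accuracy $\varepsilon=n^{-\rho}$, black-box post-processing without labels is therefore polynomially slower than the minimax rate in item 3, and in item 2 when $\alpha>1$.

## 6. CONCLUSION

In the model studied here, the two properties of the F-score found in [2] characterize flatness among analytic measures, in the parameter ranges of Theorem 9. Averaging the F-score over two classes already adds a logarithmic factor and a floor of $n^{-2/3}$. With three classes the floor is $n^{-1/2}$.

We have not tracked the dependence on $K$ or on the class priors. Our procedures use $\beta$ and $Q$ and may return randomized classifiers. Adaptation, efficient computation and non-differentiable measures are not addressed.

## 7. OMITTED PROOFS

This section proves Theorem 6.

### 7.1. A Template

In every construction, $X$ is uniform on finitely many cubes of total volume one, and $\eta$ is constant on each cube. The cubes consist of a *core*, of mass at most a small constant $m_0$, and $K$ *anchors*.

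We specify the core, a rule $g^\dagger$ on it, and a target $C^\dagger$ close to $C^\circ$. Put $B=\int_{\rm core}\eta g^{\dagger\top}d\mathbb P_X$. The mass of anchor $a$ is the sum of column $a$ of $C^\dagger-B$, and its posterior is that column normalized. We set $g^\dagger=e_a$ there. Then $C(g^\dagger)=C^\dagger\in Q$.

Fix a small $r_1>0$, and then take $m_0$ and $|C^\dagger-C^\circ|$ small in terms of $r_1$. Two facts hold.

- **(T1)** On anchor $a$, action $a$ beats every other action by a constant, for all gradients taken in a fixed neighborhood of $C^\circ$. This follows from (R1).
- **(T2)** If $|C(g)-C^\circ|>r_1$, then $\Psi(C(g))\le\Psi(C^\circ)-c(r_1)$. Indeed, $C(g)$ is within $O(m_0+|C^\dagger-C^\circ|)$ of some $C^\circ M$, so (R2) and compactness apply.

**Smoothness.** Let $\xi$ be a base posterior, and let $\phi_i$ be a smooth $[0,1]$-valued bump equal to one on cube $i$. If that cube has posterior $\xi_i$, set $\eta=\xi+\sum_i(\xi_i-\xi)\phi_i$.

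Cubes whose sides are bounded below are placed far apart and given wide bumps, so their posteriors are unrestricted. The other cubes have doubles with disjoint interiors, which support their bumps. Assumption 2 holds if $|\xi_i-\xi|\le c_L(\text{side of cube }i)^\beta$ on these small cubes, for a suitable $c_L>0$.

**Density.** Small cubes are arranged in one of two ways.

- The *grid* divides a fixed cube into $k^d$ equal parts, and keeps in each a concentric *cell* of half the side. The total mass is $m_0$. For perturbations of size $\epsilon$ we take an even $k$ close to $c\epsilon^{-1/\beta}$, with $c$ small. A cell then has mass $\omega\asymp\epsilon^{d/\beta}\lesssim\epsilon^\alpha$.
- The *ladder* has cubes of sides $s_j=2^js_0$, centered at distance $4s_j$ from the origin along one axis. It stops when the side reaches a small constant.

Both satisfy Assumption 3 with constants independent of $k$ and $s_0$. For radii up to a multiple of its side, a cube itself fills a fixed fraction of any ball centered in it. Larger balls, up to radius $r_0$, contain a fixed volume fraction of cells, or a rung whose side is comparable to the radius.

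**Testing.** All posteriors have entries bounded away from zero. So the Kullback–Leibler divergence between two laws with the same marginal is $O(\mathbb E|\eta_0-\eta_1|^2)$. Suppose that two such laws in $\mathcal P$ satisfy $\mathcal E_0(g)+\mathcal E_1(g)\ge a$ for all $g$. Then
$$\sup|\eta_0-\eta_1|\le\varepsilon\ \Rightarrow\ \mathcal U(\varepsilon)\ge a/2,\qquad n\,\mathbb E|\eta_0-\eta_1|^2\le c\ \Rightarrow\ \mathcal R_n\gtrsim a .\tag{5}$$
For the first implication take $\hat\eta=\eta_0$. The second is Le Cam's method [12]. Within each family below the marginal is the same, so knowing it does not help.

Except in Section 7.5, we fix an edge direction $H=\xi(e_1-e_2)^\top$ at $C^\circ$, relabeling if needed. In case (b) we take $\kappa(H)>0$. With $G=\nabla\Psi(C^\circ)$, we also fix a vector $w$ with $\sum_kw_k=0$ and $\langle w,G_1-G_2\rangle=1$.

**Lemma 11.** *Suppose that the core posteriors lie on the line $\xi+\mathbb Rw$, close to $\xi$. Suppose that $g^\dagger$ uses only actions of maximal score for $\nabla\Psi(C^\dagger)$.*

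*If $\Psi$ is flat, then $g^\dagger$ is optimal and $\mathcal E(g)\gtrsim\ell(g)$. If $\kappa(H)>0$, then $g^\dagger$ is optimal and*
$$\mathcal E(g)\gtrsim\ell(g)+u(g)^2,\qquad u(g)=\mathbb E[g_1-g_1^\dagger].$$

*Proof.* Define $\ell\ge0$ using $C^\dagger$. By (T2) it suffices to treat $|C(g)-C^\circ|\le r_1$. The flat case is Lemma 4(a).

In the other case, let $\xi^\dagger$ be the point of the line at which actions 1 and 2 tie for $\nabla\Psi(C^\dagger)$. At $\xi^\dagger+sw$ their scores differ by an amount of order $|s|$. Other actions on the core, and errors on the anchors, have gaps bounded below. Hence
$$C(g)-C^\dagger=u\,\xi^\dagger(e_1-e_2)^\top+O(\ell).$$
Taylor's formula gives
$$\Psi(C^\dagger)-\Psi(C(g))\ge\ell+\tfrac14\kappa(H)u^2-A(|u|\ell+\ell^2).$$
The last term is absorbed because $|u|+\ell\lesssim r_1$. □

### 7.2. The Classical Term

Suppose that $\Psi$ is flat or $\kappa(H)>0$. Use the grid and select $P=\lceil\epsilon^\alpha/\omega\rceil$ disjoint pairs of cells, so that $P\omega\asymp\epsilon^\alpha$. In each pair, an unknown sign decides which cell has posterior $\xi+\epsilon w$ and which has $\xi-\epsilon w$. The other cells have posterior $\xi$.

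Let $g^\dagger$ predict 1 on the raised cells and 2 on all other cells, and take $C^\dagger=C^\circ$. The anchors do not depend on the signs. Non-zero gaps are bounded below, except for a gap $\epsilon$ on mass $O(\epsilon^\alpha)$. So Assumption 4 holds. By Lemma 11,
$$\mathcal E(g)\gtrsim\epsilon\int_{\rm pairs}|g_1-g_1^\dagger|\,d\mathbb P_X .$$

Changing one sign costs divergence $O(n\omega\epsilon^2)$, which is small for $\epsilon=cn^{-\rho}$. Assouad's lemma [12] gives $\mathcal R_n\gtrsim n^{-(1+\alpha)\rho}$. Applying (5) to two opposite sign vectors, with $\epsilon=c\varepsilon$, gives $\mathcal U(\varepsilon)\gtrsim\varepsilon^{1+\alpha}$. This proves (a) and one term of (b).

### 7.3. The Logarithm

Let $\kappa(H)>0$ and $\epsilon=c_1\delta_n$, with $c_1$ small. Keep $P$ as above and put $m=P\omega\asymp\epsilon^\alpha$. Form $P$ disjoint groups of $J=\lfloor k^d/P\rfloor$ cells. In group $j$ one cell $\sigma_j$ has posterior $\xi+\epsilon w$, and every other cell has posterior $\xi$. The $\sigma_j$ are independent and uniform. Take $g^\dagger$ and $C^\dagger$ as in Section 7.2. Again the anchors are fixed and Assumption 4 holds.

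By Lemma 11, if $\mathcal E(g)\le c\epsilon m$ with $c$ small, then
$$\int_{\rm raised}g_1\,d\mathbb P_X\ge m/2,\qquad\int_{\rm core}g_1\,d\mathbb P_X\le m+|u(g)|+A\ell(g)\le A\sqrt m .\tag{6}$$

Suppose that an estimator has Bayes risk at most $c\epsilon m/2$. Then (6) holds with probability at least $1/2$. Let $h_{j,i}$ be the average of $\hat g_1$ over cell $i$ of group $j$, and set all $h_{j,i}$ to zero if $\int_{\rm core}\hat g_1\,d\mathbb P_X>A\sqrt m$. Let $\sigma'$ be a copy of $\sigma$ that is independent of everything. Since $PJ\omega\ge m_0/2$,
$$a:=\frac1P\sum_j\mathbf Eh_{j,\sigma_j}\ge\frac14,\qquad a':=\frac1P\sum_j\mathbf Eh_{j,\sigma'_j}\lesssim\sqrt m .$$

Changing $\sigma_j$ alters two cells. So the mutual information between $\sigma_j$ and the data is $O(n\omega\epsilon^2)$. Data processing and convexity of the binary divergence give
$$\frac\alpha8\log\frac1\epsilon-A\le a\log\frac1{a'}-\log2\le An\omega\epsilon^2\le Ac_1^{2+d/\beta}\log n .$$
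This is false for small $c_1$ and large $n$. Hence $\mathcal R_n\gtrsim\epsilon m\asymp\delta_n^{1+\alpha}$.

### 7.4. A Moving Tie

Let $\kappa(H)>0$. Take a cube of mass $m$ and a number $0<v\le m/4$.

- Under $\mathbb P_0$ the cube has posterior $\xi$, and the target is $C^\circ$. The rule $g^\dagger$ uses actions 1 and 2 with probability $1/2$ each.
- Under $\mathbb P_1$ the target is $C^1=C^\circ+vH$. The posterior is the point $\xi'=\xi+O(v)w$ at which actions 1 and 2 tie for $\nabla\Psi(C^1)$. The rule $g^\dagger$ uses them with probabilities $1/2\pm v/m$.

The two matrices $C^\dagger-B$ differ by $O(mv)$ and have the same column sums. So the marginals agree, $\sup|\eta_0-\eta_1|\lesssim v$, and $\mathbb E|\eta_0-\eta_1|^2\lesssim mv^2$. The two values of $\mathbb Eg_1^\dagger$ differ by $v$, so Lemma 11 gives $\mathcal E_0+\mathcal E_1\gtrsim v^2$.

For constant $m$, every gap is zero or bounded below. Taking $v=c\varepsilon$ in (5) gives $\mathcal U(\varepsilon)\gtrsim\varepsilon^2$.

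For the term $n^{-2/3}$ we may assume $\beta<d$. Otherwise $(1+\alpha)\rho\le(\beta+d)/(2\beta+d)\le2/3$, and Section 7.3 suffices. Take $m=cn^{-1/3}$ and $v=m/4$, and make the cube rung 0 of a ladder. Under both laws, rung $j\ge1$ has posterior $\xi+c's_j^\beta w$ and receives action 1.

Since $v=o(s_0^\beta)$, the smoothness condition holds, and under both laws the gap of action 2 on rung $j$ is of order $s_j^\beta$. For small $\delta$, the mass with a gap in $(0,\delta]$ is therefore $O(\delta^{d/\beta})=O(\delta^\alpha)$. Now (5) gives $\mathcal R_n\gtrsim n^{-2/3}$. This completes (b).

### 7.5. Two Competing Optima

In case (c), Lemma 3 provides edge directions $H_i=\xi_i(e_{a_i}-e_{b_i})^\top$, $i=1,\dots,I$, with $I\in\{1,2\}$, such that
$$-\tfrac12\kappa\Big(\sum_iu_iH_i\Big)=\chi u_1u_I,\qquad\chi>0 .$$
Indeed, if some edge direction has negative curvature, take $I=1$. Otherwise take two edge directions on which the bilinear form is non-zero, reversing one if necessary.

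Let the core consist of $I$ cubes of mass $2m$ with posteriors $\xi_i$, except that $\xi_1$ is shifted by $msw_1$. Here $s$ is a small parameter, and $w_1$ has zero sum with $\langle w_1,G_{a_1}-G_{b_1}\rangle=1$. Let $g^\dagger$ split cube $i$ equally between $a_i$ and $b_i$, and take $C^\dagger=C^\circ$. The marginal does not depend on $s$.

Call a rule *clean* if it predicts $a$ on anchor $a$ and uses only $a_i,b_i$ on cube $i$. The value of $\Psi$ at a clean rule is
$$f_s(u)=\Psi\Big(C^\circ+m\sum_iu_iH_i+m^2su_1w_1(e_{a_1}-e_{b_1})^\top\Big)$$
for some $u\in[-1,1]^I$, and every such $u$ occurs.

Any rule $g$ can be cleaned by moving its other actions to $a$ or $a_i$. This defines a vector $u(g)$ that does not depend on $s$. We claim that $\Psi(C(g))\le f_s(u(g))$. If $|C(g)-C^\circ|>r_1$, this follows from (T2). Otherwise the actions being replaced have gaps bounded below, so their mass is $O(r_1+m)$. The cleaning path then stays near $C^\circ$, and $\Psi$ increases along it.

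As $m\to0$,
$$m^{-2}\big(f_s(u)-\Psi(C^\circ)\big)\to\chi u_1u_I+su_1$$
in $C^1$, jointly in $(u,s)$. Fix $s_0'>0$ small, and then fix $m$ small. For $|s|\le s_0'$, the maxima of $f_s$ over $\{u_1\ge0\}$ and $\{u_1\le0\}$ are at $\mathbf 1$ and $-\mathbf 1$ respectively. At these corners all partial derivatives in $u$ are bounded away from zero. The difference $f_s(\mathbf 1)-f_s(-\mathbf 1)$ has derivative in $s$ bounded below, and it vanishes at some $s^*$ with $|s^*|<s_0'/2$.

Take the two laws with $s=s^*\pm\epsilon$. Their optima are the opposite corners. Under each law, every action other than the optimal one has a gap bounded below, so Assumption 4 holds without ties. Depending on the sign of $u_1(g)$, any rule loses at least $c\epsilon$ under one of the two laws. The posteriors differ by $O(\epsilon)$. Applying (5) with $\epsilon=cn^{-1/2}$ and with $\epsilon=c\varepsilon$ proves (c).

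### 7.6. Fully Curved Measures

Since $K\ge3$, there is a vector $v\ne0$ with zero sum and $\langle v,G_1-G_2\rangle=0$. In both constructions below, $g^\dagger$ uses only actions of maximal score for $\nabla\Psi(C^\dagger)$, and every gap is zero or bounded below. By Lemma 4(b) and (T2), $g^\dagger$ is optimal and
$$\mathcal E(g)\gtrsim\ell(g)+|C(g)-C^\dagger|^2 .\tag{7}$$

*The term $n^{-2\rho}$.* Pair all cells of the grid. Give each pair the posteriors $\xi\pm\epsilon v$, in an unknown order. Let $g^\dagger$ predict 1 on the plus cells and 2 on the minus cells, and take $C^\dagger=C^\circ$. Choose $f$ with $\langle f,\xi\rangle=0$ and $\langle f,v\rangle=1$. By (T1),
$$f^\top(C^\circ-C(g))e_1=\epsilon\int_{\rm core}|g_1-g^\dagger_1|\,d\mathbb P_X+O(\ell(g)).$$
So (7) gives $\mathcal E(g)\gtrsim\epsilon^2\big(\int_{\rm core}|g_1-g_1^\dagger|\,d\mathbb P_X\big)^2$. For $\epsilon=cn^{-\rho}$, Assouad's lemma and Jensen's inequality yield $\mathcal R_n\gtrsim n^{-2\rho}$.

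*The terms $n^{-1/2}$ and $\varepsilon$.* The core consists of two cubes of constant mass $m$. Under $\mathbb P_0$ their posteriors are $\xi\pm\sigma v$, the rule $g^\dagger$ splits both equally between actions 1 and 2, and the target is $C^\circ$. Under $\mathbb P_1$ the target is
$$C^1=C^\circ+m(\sigma v/2+s\xi)(e_1-e_2)^\top .$$
Since $\kappa(H)>0$, the implicit function theorem gives $s=O(\sigma)$ such that $\langle\nabla\Psi(C^1),H\rangle=0$. Thus actions 1 and 2 still tie at $\xi$.

Since $\nabla\Psi(C^1)=G+O(\sigma)$, there is $v'=v+O(\sigma)w$ such that they also tie at $\xi\pm\sigma v'$. Use these as the two posteriors under $\mathbb P_1$. Let $g^\dagger$ predict 1 on them with probabilities $(1+s)/2\pm1/4$, and 2 otherwise.

The two matrices $C^\dagger-B$ differ by $\frac12m\sigma(v-v')(e_1-e_2)^\top$. This is $O(\sigma^2)$ and has zero column sums. So the marginals agree and $\sup|\eta_0-\eta_1|\lesssim\sigma^2$.

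The confusion matrices of any rule under the two laws therefore differ by $O(\sigma^2)$, whereas $|C^1-C^\circ|\gtrsim\sigma$. By (7), $\mathcal E_0+\mathcal E_1\gtrsim\sigma^2$. Applying (5) with $\sigma^2=cn^{-1/2}$ and with $\sigma^2=c\varepsilon$ proves (d). □
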